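# Sequential Piecewise Linear Regression with Unknown Region Boundaries in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential regression of a noisy piecewise linear signal when neither the regions nor their regressors are known. We introduce an algorithm that learns both and attains sublinear regret with respect to the true model. Its regret coefficient and its computational complexity are polynomial for trees of hyperplanes with polynomially many leaves and, for instance, logarithmic depth. The hyperplanes are arbitrary, and the regression vectors may form an individual sequence or be chosen by an adaptive adversary. We require only two perturbations, both of which may be inverse polynomially small: the slopes of the region regressors are perturbed once, and the regression vectors carry an observed Gaussian dither. The algorithm uses no optimization oracle and no warm start. The result also covers piecewise affine control systems in which only the inputs are dithered.

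## I. Introduction

Piecewise linear models are a standard tool of nonlinear adaptive filtering. A tree of hyperplanes divides the space of regression vectors into regions, and a linear regressor is used in each region. When the tree is given, one can efficiently compete with all of its prunings [2], [3]. The performance is then limited by the initial choice of the hyperplanes.

Vanli and Kozat [1] therefore proposed to learn the region boundaries together with the region regressors, on arbitrary sequences and at a cost polynomial in the number of nodes. Their gradient algorithm recovers the boundaries of noisy piecewise linear models in simulations. Their regret bound, however, concerns the best combination of the partitions that the algorithm itself produces. It makes no comparison with the correct partition. The difficulty is circular: the regressors are needed to tell which region generated a sample, and the regions are needed to fit the regressors.

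Existing methods break this circle at a considerable price. Fitting a piecewise affine model is NP-hard [4], and the algebraic method of [5] uses polynomials whose degree is the number of regions. The closest result to ours is due to Block, Simchowitz and Tedrake [6]. They obtain regret of order $n^{35/36}$ for smoothed adversarial regression vectors, but they assume an oracle for the NP-hard fitting problem. For Gaussian regression vectors, polynomial time algorithms are known when the active regressor is chosen independently of the input [7]–[9]. Guarantees for input dependent choices have been obtained when the boundary directions are orthogonal to the regressors [10], [11], or when each regressor has its own Gaussian cluster of inputs [12]. The algorithm of [13] for continuous piecewise linear functions is exponential in the size of the model.

In this paper, we give a polynomial time solution under small random perturbations. Take any tree of hyperplanes in $\mathbb R^m$ with at most $m^c$ leaves and depth at most $m^{1-a}$, where $a,c>0$ are fixed. Perturb the slopes of its leaf regressors by Gaussian noise of size $\sigma$. Let an adversary who knows the model choose the regression vectors, each of which is then moved by an observed Gaussian dither of size $\tau$. Our algorithm

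*i)* has regret $\mathrm{poly}(m,1/\sigma,1/\tau)\,n^{1-\Omega(1)}$ with respect to the true model,

*ii)* uses $\mathrm{poly}(m,1/\sigma,1/\tau,\log n)$ operations per sample on average, and

*iii)* needs no condition on the angles between the hyperplanes, the widths of the regions, or how often a region is visited.

The output noise may be much larger than both perturbations. To our knowledge, no such guarantee was known for these trees even with independent Gaussian regression vectors. Compared with [6], we remove the oracle under stronger assumptions on the perturbations and on the noise.

The main observation is that a differential operator of bounded order can remove all regions but one from the conditional moment generating function of the output. The operator is unknown, but it belongs to a known linear space of polynomial dimension. By imposing constraints on this whole space, we obtain linear programs whose solutions describe a single region.

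Several ingredients come from earlier work. Estimating derivatives by integration by parts is the score function method used in [7], [10]. Our linear programs are related to the matrix pencil and linear prediction methods for sums of exponentials [14]. Smoothed analysis was applied to Boolean decision trees in [15] and to overcomplete mixtures in [16]. Updating the boundaries once per block by a gradient step on a convex loss follows [6].

Section II describes the model. In Section III, we learn the region regressors without knowing the regions. In Section IV, we learn the regions and prove the regret bound. Section V concludes the paper.

## II. Problem Description

Vectors are columns, and $\|\cdot\|$ is the Euclidean norm. The norm of a polynomial is that of its coefficient vector. For $x\in\mathbb R^m$ we write $\bar x=[1;x]$, with coordinates $x_0=1,x_1,\dots,x_m$.

At time $t$ we observe $x_t\in\mathbb R^m$, output an estimate $\hat d_t$, and then observe

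$$d_t=f_{l_t}(x_t)+\nu_t,\qquad f_l(x)=w_l^T\bar x .$$

The index $l_t\in\{1,\dots,K\}$ is hidden. Given everything observed before $d_t$, it equals $l$ with probability $\alpha_l(x_t)$. The vectors $w_l\in\mathbb R^{m+1}$ and the functions $\alpha_l$ are unknown.

We call the model *hard* if the $\alpha_l$ are the indicators of disjoint open convex polyhedra whose closures cover $\mathbb R^m$. The leaves of a tree of hyperplanes are the main example. With $f=\sum_l\alpha_lf_l$, the regret is

$$\mathrm{Reg}_n=E\sum_{t=1}^n\big(\hat d_t-f(x_t)\big)^2 .$$

Under (A3) below, this is the expected excess of our total squared error over that of $f$.

### A. The Regression Vectors

The first $m_0\ge1$ coordinates of the regression vector are dithered:

$$x_t=u_t+\tau\,[g_t;0],\qquad g_t\sim N(0,I_{m_0}),\quad 0<\tau\le1 .$$

The algorithm observes $u_t$ but does not choose it. Let $\mathcal F_t$ denote the history up to time $t$. We assume the following for some $B\ge1/\tau$.

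- **(A1)** $\|u_t\|\le B$, and $g_t$ is independent of $(\mathcal F_{t-1},u_t)$.
- **(A2)** $P(|a^Tx_t-b|\le s\mid\mathcal F_{t-1})\le Bs$ for all unit vectors $a$, all $b$ and all $s>0$.
- **(A3)** $\nu_t$ is independent of $(\mathcal F_{t-1},u_t,g_t,l_t)$. It has a fixed zero mean law with $E|\nu_t|^j\le(Bj)^j$ for all $j\ge1$.

We take the moments of the noise as known until Section IV-B.

If $m_0=m$, then (A2) holds automatically, so $u_t$ may be any bounded sequence, chosen adaptively. The case $u_t=0$, $\tau=1$ gives independent Gaussian regression vectors.

In a piecewise affine control system, $x_t$ consists of $m_0$ dithered inputs and the state, and $d_t$ is a coordinate of the next state. The bound in (A1) and the condition (A2) then correspond to the boundedness and directional smoothness assumptions of [6], with $\mathcal F_{t-2}$ in place of $\mathcal F_{t-1}$. Our results apply by running separate copies of the algorithm at even and odd times. If $\|u_t\|\le B$ holds only with high probability, they apply on that event. To see this, replace $u_t$ by uniform points of $[-1,1]^m$ from the first violation on, and enlarge $B$.

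We use (A2) in the following form. For every unit vector $a=[a_0;a']\in\mathbb R^{m+1}$,

$$P(|a^T\bar x_t|\le s\mid\mathcal F_{t-1})\le4B^2s. \tag{1}$$

If $\|a'\|\ge1/(4B)$, this is (A2). Otherwise, given $u_t$, the variable $a^T\bar x_t$ is a possibly degenerate Gaussian whose mean has modulus at least $1/2$. Its density on $[-1/4,1/4]$ is then at most one, and (1) is trivial for $s>1/4$.

### B. Separated Models

Let $v_l=[w_{l,1},\dots,w_{l,m_0}]^T$ be the slope of $f_l$ in the dithered coordinates. Let $\Theta_l\subseteq\mathbb R^{m_0}$ be a subspace such that

$$\alpha_l(x+[a;0])=\alpha_l(x)\qquad\text{for all }a\perp\Theta_l ,$$

and let $d$ bound the dimensions of these subspaces. For a tree of depth $d$, we take the span of the dithered parts of the normal vectors on the path to leaf $l$. Together, the $\Theta_l$ may span the whole space.

**Definition:** *The model is $(r,\kappa)$-separated, for an integer $r\ge1$ and $\kappa\ge1$, if*

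- **(S1)** *$\|w_l\|\le\kappa$ for all $l$;*
- **(S2)** *$|w_{l,1}-w_{k,1}|\ge1/\kappa$ for all $k\ne l$;*
- **(S3)** *for every $l$ there is a polynomial $U_l$ of degree at most $r$ and norm at most $\kappa$ that equals $1$ on $v_l+\Theta_l$ and $0$ on $v_k+\Theta_k$ for all $k\ne l$.*

Our theorems hold for every separated model. The next lemma shows that a small perturbation gives separation, whatever the regions are.

**Lemma 1:** *Suppose that $d\le m_0$ and*

$$K\binom{d+r}{r}\le\binom{m_0-d+r}{r}. \tag{2}$$

*Start from arbitrary vectors $w_l$ of norm at most $B$, and add independent $N(0,\sigma^2I_{m_0})$ vectors to the slopes $v_l$, where $0<\sigma\le1$. With probability at least $1-\delta$, the resulting model is $(r,\kappa)$-separated with $\kappa=(2rmKB/(\sigma\delta))^{O(r)}$.*

*Proof:* Markov's inequality gives (S1), and the bounded density of $w_{l,1}-w_{k,1}$ gives (S2), each with probability at least $1-\delta/3$.

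For (S3), fix $l$ and condition on the other slopes. The polynomials of degree at most $r$ that are invariant under translations by $\Theta_l$ form a space of dimension at least $\binom{m_0-d+r}{r}$. Vanishing on one set $v_k+\Theta_k$ imposes at most $\binom{d+r}{r}$ linear conditions. By (2), some nonzero $Q$ in this space vanishes on all these sets with $k\ne l$.

Normalize $Q$ so that $E\,Q(v_l)^2=1$. Its expansion in Hermite polynomials of the perturbation shows that $\|Q\|\le(2rmB/\sigma)^{O(r)}$. The Carbery–Wright inequality [17] states that a polynomial of degree at most $r$ in Gaussian variables, with unit second moment, has modulus at most $s$ with probability at most $Crs^{1/r}$. Hence $|Q(v_l)|\ge(\delta/(3CrK))^r$ with probability at least $1-\delta/(3K)$. We take $U_l=Q/Q(v_l)$ and apply a union bound over $l$. $\square$

For $m_0\ge2d$, condition (2) follows from

$$K\le\Big(\frac{m_0-d+r}{d+r}\Big)^r .$$

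Thus, if $K\le m_0^c$ and $d\le m_0^{1-a}$, the constant $r=\lfloor c/a\rfloor+1$ suffices for large $m_0$.

From now on we put $\Lambda=2rmKB\kappa$. We write $X\lesssim X'$ if $X\le\Lambda^{O(r)}X'$, with an absolute constant in the exponent. The algorithms know $r,\kappa,K,B,\tau$, and they use a sufficiently large number $M=\Lambda^{O(r)}$.

## III. Learning the Region Regressors via Linear Programs

In this section, we recover the regressor of every region that is visited often during a block of $L$ consecutive rounds. The model need not be hard. In particular, the result includes trees with soft separators and random routing [18].

Let $\rho$ be the average over the block of the conditional laws of $x_t$ given $\mathcal F_{t-1}$. The *mass* of region $l$ in the block is $\int\alpha_l\,d\rho$.

**Theorem 1:** *Let the model be $(r,\kappa)$-separated and let (A1)–(A3) hold. Let $0<p\le1$ and $0<\eta<1/(2\kappa)$. Except with probability $\lesssim1/(L\eta^2)$, the output of Algorithm 1 satisfies the following with $\omega=\Lambda^{O(r)}\eta/p^3$:*

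*i) every output vector is within distance $\omega$ of some $w_l$;*

*ii) for every region $l$ of mass at least $p$, some output vector is within distance $\omega$ of $w_l$.*

*The running time is $\Lambda^{O(r)}(L+1/\eta)$, up to logarithmic factors.*

The theorem places no lower bound on the masses of the remaining regions. Such regions may be missed, but they do not create false regressors.

### A. Proof of Theorem 1 and Construction of Algorithm 1

We first describe the operators that isolate a region. We then estimate their action from data and construct the linear program.

Consider formal series $G=\sum_jG_j\lambda^j$ with finitely many negative powers. For each fixed value of the undithered coordinates, the coefficients $G_j$ are tempered distributions in the dithered coordinates. All derivatives $\partial^\beta$ act on the dithered coordinates only. Define

$$F^l=\alpha_l\,e^{\lambda f_l},\qquad F=\sum_lF^l ,$$

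and the operators

$$D=\lambda^{-1}(\partial_1,\dots,\partial_{m_0}),\qquad Y=\frac{\partial}{\partial\lambda}.$$

For a polynomial $q$ on $\mathbb R^{m_0}$, the product rule gives

$$q(D)F^l=e^{\lambda f_l}\,q(v_l+\lambda^{-1}\partial)\,\alpha_l .$$

Suppose that $q$ is constant on $v_l+\Theta_l$. Then $q(v_l+\xi)-q(v_l)$ lies in the ideal generated by the forms $a^T\xi$ with $a\perp\Theta_l$. The derivative of $\alpha_l$ along each such $a$ is zero, so $q(D)F^l=q(v_l)F^l$. By (S3),

$$U_k(D)F^l=\delta_{kl}F^l,\qquad U_k(D)F=F^k,\qquad YF^k=f_kF^k . \tag{3}$$

These identities are exact, even when the $\alpha_l$ are discontinuous.

Let $\varphi_t$ be the conditional density of the dithered coordinates of $x_t$ given $u_t$. For a coefficient $g$ and a smooth function $h$ with polynomially bounded derivatives, put

$$\langle g,h\rangle=\frac1L\sum_tE\big[g(h\varphi_t)\mid\mathcal F_{t-1}\big].$$

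Here the distribution $g$ acts on the test function $h\varphi_t$, with the undithered coordinates fixed at those of $u_t$. If $g$ is a function, then $\langle g,h\rangle=\int gh\,d\rho$.

**Lemma 2:** *Let $0\le j\le3r+1$ and $|\beta|\le3r$. Let $h$ and $\hat f(x)=\hat w^T\bar x$ be fixed before the block, with $\|\hat w\|\le\kappa+1$. Suppose that the derivatives of $h$ of orders $0,\dots,|\beta|$ are $\lesssim(1+\|x\|)^{3r+3}$ in modulus. Then $\langle\partial^\beta(e^{-\lambda\hat f}F)_j,h\rangle$ can be estimated from the block with mean squared error $\lesssim1/L$.*

*Proof:* Define polynomials $A_j$ by the formal identity $e^{\lambda y}/E e^{\lambda\nu_t}=\sum_jA_j(y)\lambda^j$. Then $A_j$ depends only on the first $j$ moments of the noise, and $EA_j(y+\nu_t)=y^j/j!$. Consider

$$X_t=A_j\big(d_t-\hat f(x_t)\big)\,\frac{(-1)^{|\beta|}\partial^\beta(h\varphi_t)}{\varphi_t}(x_t).$$

By the definition of the derivative of a distribution, the average of $E[X_t\mid\mathcal F_{t-1}]$ over the block is the required quantity. The variable $X_t$ is bounded by $\Lambda^{O(r)}(1+\|g_t\|+|\nu_t|)^{O(r)}$, so $EX_t^2\lesssim1$. The martingale differences $X_t-E[X_t\mid\mathcal F_{t-1}]$ are orthogonal. Hence the average of the $X_t$ has the stated error. $\square$

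For a series $G$, collect in a vector $\mathfrak m(G)$ the numbers

$$\langle\partial^\beta G_j,x^\zeta\rangle,\qquad -r-1\le j\le2r,\quad|\beta|\le2r,\quad|\zeta|\le3r+2,$$

where $x^\zeta$ ranges over monomials in all $m$ coordinates. This vector is linear in $G$ and has $\lesssim1$ entries. For $0\le c\le m$ and $|\gamma|\le r$ we have

$$(x_cD^\gamma F)_j=x_c\,\partial^\gamma F_{j+|\gamma|},\qquad(YD^\gamma F)_j=(j+1)\,\partial^\gamma F_{j+1+|\gamma|}.$$

The product rule and Lemma 2 with $\hat f=0$ therefore give estimates $\hat{\mathfrak m}(x_cD^\gamma F)$ and $\hat{\mathfrak m}(YD^\gamma F)$. By Chebyshev's inequality, all their entries are accurate to within $\eta$, except with probability $\lesssim1/(L\eta^2)$. We work on this event.

**Algorithm 1: Region Regressor Search**

For each $\mu\in\eta\mathbb Z\cap[-\kappa-1,\kappa+1]$:

1. Look for vectors $H_0,\dots,H_m$ and numbers $Z_\gamma$, $|\gamma|\le r$, such that $Z_0=1$, $\|H_i\|_\infty\le M/p^3$ and, for all $0\le i,c\le m$ and all $\gamma$,

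$$\big|H_i^T\hat{\mathfrak m}(x_cD^\gamma F)-\delta_{ic}Z_\gamma\big|\le M\eta/p^3, \tag{4}$$

$$\big|H_1^T\hat{\mathfrak m}(YD^\gamma F)-\mu Z_\gamma\big|\le M\eta/p^3. \tag{5}$$

2. If this linear program is feasible, take any solution and output the vector $\hat w$ with entries $\hat w_i=H_i^T\hat{\mathfrak m}(YF)$.

*Every solution describes one region.* Write $\approx$ for equality up to an error $\lesssim\eta/p^3$. The bound on $H_i$ allows us to replace $\hat{\mathfrak m}$ by $\mathfrak m$ in (4) and (5). Let $U_{k,\gamma}$ be the coefficients of $U_k$, and put $z_k=\sum_\gamma U_{k,\gamma}Z_\gamma$. Combining the constraints with these coefficients and using (3), we obtain

$$H_i^T\mathfrak m(x_cF^k)\approx\delta_{ic}z_k,\qquad H_1^T\mathfrak m(YF^k)\approx\mu z_k . \tag{6}$$

Since $YF^k=\sum_cw_{k,c}\,x_cF^k$, the first relation gives

$$H_i^T\mathfrak m(YF^k)\approx w_{k,i}\,z_k . \tag{7}$$

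Comparing (7) for $i=1$ with the second relation yields $(w_{k,1}-\mu)z_k\approx0$.

Let $l$ minimize $|w_{l,1}-\mu|$. By (S2), every $k\ne l$ has $|w_{k,1}-\mu|\ge1/(2\kappa)$, and hence $z_k\approx0$. Summing (6) over $k$ with $i=c=0$ gives

$$\sum_kz_k\approx H_0^T\mathfrak m(F)\approx Z_0=1 ,$$

so $z_l\approx1$. Summing (7) over $k$ now shows that $\hat w_i\approx w_{l,i}$ for all $i$. This proves *i)*.

*Every region of mass at least $p$ gives a solution.* Fix such a region $l$. By (1) with $s=p/(8B^2)$, every unit vector $a$ satisfies

$$\int\alpha_l\,(a^T\bar x)^2\,d\rho\ge\frac p2\,s^2=\frac{p^3}{128B^4}.$$

Hence there are affine functions $h_0,\dots,h_m$ of norm $\lesssim p^{-3}$ with $\langle x_c\alpha_l,h_i\rangle=\delta_{ic}$. Let

$$\Pi G=\big(e^{-\lambda f_l}\,U_l(D)^2G\big)_0 .$$

We claim that

$$\Pi(x_cD^\gamma F)=v_l^\gamma\,x_c\alpha_l,\qquad\Pi(YD^\gamma F)=v_l^\gamma f_l\,\alpha_l . \tag{8}$$

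For any polynomial $q(\xi)$ we have the commutation rules

$$q(D)\,x_c=x_c\,q(D)+\lambda^{-1}(\partial q/\partial\xi_c)(D),$$

$$q(D)\,Y=Y\,q(D)+\lambda^{-1}(\xi^T\nabla q)(D),$$

where $\partial q/\partial\xi_c$ is zero for $c\notin\{1,\dots,m_0\}$. If $q=U_l^2$, every polynomial on the right is a multiple of $U_l$. By (3), the corresponding operator annihilates $D^\gamma F^k$ for $k\ne l$. Thus only $F^l$ contributes to (8).

The operators $D_i$, $x_c$ and $Y$ preserve the finite sums of the form

$$e^{\lambda f_l}\,(g_0+g_1\lambda^{-1}+g_2\lambda^{-2}+\cdots).$$

They multiply the leading coefficient $g_0$ by $v_{l,i}$, $x_c$ and $f_l$, respectively. The series $F^l$ has $g_0=\alpha_l$, and $U_l(v_l)=1$. This proves (8).

The series to which $\Pi$ is applied in (8) contain no power below $\lambda^{-r-1}$. For such a series $G$, writing $U_l^2=\sum_\beta c_\beta\xi^\beta$, we have

$$\langle\Pi G,h_i\rangle=\sum_{|\beta|\le2r}\ \sum_{j=-r-1}^{|\beta|}c_\beta\Big\langle\partial^\beta G_j,\ \frac{(-f_l)^{|\beta|-j}}{(|\beta|-j)!}\,h_i\Big\rangle .$$

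The test polynomials here have degree at most $3r+2$. Hence $\langle\Pi G,h_i\rangle=H_i^T\mathfrak m(G)$ for a vector $H_i$ of norm $\lesssim p^{-3}$. By (8),

$$H_i^T\mathfrak m(x_cD^\gamma F)=\delta_{ic}\,v_l^\gamma,\qquad H_1^T\mathfrak m(YD^\gamma F)=w_{l,1}\,v_l^\gamma .$$

For $M$ large enough, these $H_i$ and $Z_\gamma=v_l^\gamma$ satisfy the program at the grid point $\mu$ nearest to $w_{l,1}$. Since $\eta<1/(2\kappa)$, the region $l$ minimizes $|w_{l,1}-\mu|$. The first part of the proof then shows that the output at $\mu$ is close to $w_l$. This proves *ii)*.

Finally, the algorithm computes $\lesssim1$ averages and solves $\lesssim1/\eta$ linear programs of size $\lesssim1$. Their data may be rounded to precision $\eta$, which changes only the constants. $\square$

## IV. Learning the Region Boundaries via Logistic Separators

In this section, we use the regressors of Section III to train the boundaries, and we obtain the main result.

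**Theorem 2:** *Let the model be hard and $(r,\kappa)$-separated. For every process satisfying (A1)–(A3), Algorithm 2 achieves*

$$\mathrm{Reg}_n\le\Lambda^{O(r)}\,n^{1-1/(4r+20)} .$$

*Its memory and its average number of operations per sample are $\Lambda^{O(r)}\,\mathrm{polylog}(n)$.*

Combining this theorem with Lemma 1 gives the smoothed guarantee.

**Corollary:** *Consider any partition into $K$ convex polyhedra with at most $d$ facets each, such as the leaves of a tree of depth $d$. Let $r$ satisfy (2), and perturb arbitrary region regressors as in Lemma 1. With probability at least $1-\delta$ over the perturbation, every process satisfying (A1)–(A3) has*

$$\mathrm{Reg}_n\le\Big(\frac{2rmKB}{\sigma\delta}\Big)^{O(r^2)}n^{1-1/(4r+20)} .$$

*The same coefficient, times $\mathrm{polylog}(n)$, bounds the average cost per sample.*

For $K\le m_0^c$ and $d\le m_0^{1-a}$, the parameter $r$ is constant and these bounds are polynomial. The regression vectors may depend on the perturbed model. For a full binary tree with only $m_0\ge4d$, we may take $r=d$, and the coefficient is quasi-polynomial.

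### A. Proof of Theorem 2 and Construction of Algorithm 2

Knowing the regressors does not reveal the region of a sample, since many of the values $f_l(x_t)$ may lie within the noise level of each other. We can nevertheless compute averages over a region.

**Lemma 3:** *Let $\hat w$ and $h$ be as in Lemma 2, with the bound on $h$ holding up to order $2r$. Suppose that $\|\hat w-w_l\|\le\omega\le1$. For $|\beta|,|\gamma|\le r$, let $\hat\Gamma_{\beta\gamma}$ be within $\omega$ of*

$$\big\langle\partial^{\beta+\gamma}(e^{-\lambda\hat f}F)_{|\beta|+|\gamma|},\,h\big\rangle .$$

*Then the linear program*

$$q_0=1,\qquad\|q\|_\infty\le M,\qquad|(\hat\Gamma q)_\beta|\le M\omega\quad(\beta\ne0) \tag{9}$$

*is feasible, and every solution satisfies $\big|(\hat\Gamma q)_0-\int\alpha_lh\,d\rho\big|\lesssim\omega$.*

*Proof:* Put $F'=e^{-\lambda f_l}F$, and define the symmetric matrix

$$\Gamma_{\beta\gamma}=\big\langle(D^{\beta+\gamma}F')_0,h\big\rangle=\big\langle\partial^{\beta+\gamma}F'_{|\beta|+|\gamma|},h\big\rangle .$$

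For $j\le2r$, the functions $F'_j$ and $(e^{-\lambda\hat f}F)_j$ differ by $\lesssim\omega(1+\|x\|)^j$. Moving the derivatives onto $h\varphi_t$ shows that the entries of $\hat\Gamma-\Gamma$ are $\lesssim\omega$.

Let $V(\xi)=U_l(v_l+\xi)$. Its coefficient vector has $V_0=1$ and $\|V\|\lesssim1$. By (3),

$$V(D)F'=e^{-\lambda f_l}\,U_l(D)F=\alpha_l .$$

This series does not depend on $\lambda$, so $(D^\beta V(D)F')_0=0$ for $\beta\ne0$. Therefore

$$(\Gamma V)_0=\int\alpha_lh\,d\rho,\qquad(\Gamma V)_\beta=0\quad(\beta\ne0).$$

In particular, $V$ solves (9). For any solution $q$, symmetry gives

$$\int\alpha_lh\,d\rho=q^T\Gamma V=V^T\Gamma q=(\Gamma q)_0+\sum_{\beta\ne0}V_\beta(\Gamma q)_\beta .$$

Replacing $\Gamma$ by $\hat\Gamma$ and using (9) completes the proof. $\square$

The lemma requires no lower bound on the mass of the region. It can therefore be used in every block after the regressor has been found.

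We keep a list of estimated regressors. For each pair $l,k$ of entries we keep a separator $\theta_{lk}=-\theta_{kl}\in\mathbb R^{m+1}$. With $\psi(z)=\ln(1+e^{-z})$, the loss of this separator in block $b$ is the convex function

$$\mathcal L^b_{lk}(\theta)=\int\big[\alpha_l\,\psi(\theta^T\bar x)+\alpha_k\,\psi(-\theta^T\bar x)\big]\,d\rho_b ,$$

where $\rho_b$ is the measure $\rho$ of that block. If $\|\theta\|\le R$, Lemma 3 applies to the functions

$$h(x)=R^{-2r}\,x_c\,\psi'(\pm\theta^T\bar x).$$

It thus estimates $\nabla\mathcal L^b_{lk}(\theta)$ with error $\lesssim R^{2r}\omega$.

**Algorithm 2: Sequential Piecewise Linear Regressor**

Set

$$R=\lceil n^{1/(4r+19)}\rceil,\quad T=R^4,\quad L=R^{4r+15},\quad p=1/R,\quad\eta=R^{-2r-5}.$$

Let $\omega=\Lambda^{O(r)}R^{-2r-2}$ be the accuracy in Theorem 1. Start with an empty list. For each of $T$ blocks of length $L$:

1. At each time $t$, select an entry $l$ maximizing $\min_{k\ne l}\theta_{lk}^T\bar x_t$, and output $\hat d_t=\hat w_l^T\bar x_t$. If the list has one entry, use it. If it is empty, output zero.
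2. At the end of the block, estimate $\nabla\mathcal L^b_{lk}(\theta_{lk})$ for each unordered pair by Lemma 3. Subtract $1/R$ times the estimate from $\theta_{lk}$, and project onto the ball of radius $R$. Skip the update if a program (9) is infeasible.
3. Run Algorithm 1 on the block and examine its outputs in turn. Append $\hat w$ to the list if the list has fewer than $K$ entries, $\|\hat w\|\le\kappa+1$, and the coordinate $\hat w_1$ differs by more than $1/(2\kappa)$ from that of every entry. Initialize new separators at zero.

We have $n\le TL\lesssim n$. We may continue the process up to time $TL$, since this only increases the regret.

All listed vectors have norm at most $\kappa+1$, so the conditional expected error in any round is $\lesssim1$. If $\omega\ge1/(4\kappa)$, then $n^{1/(4r+20)}\le R\lesssim1$, and the theorem follows from this trivial bound. We therefore assume $\omega<1/(4\kappa)$.

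Each block uses $\lesssim1$ estimates from Lemma 2, with $h$ and $\hat f$ fixed before the block. All estimates in all blocks are accurate to within $\eta$, except with probability

$$\lesssim\frac{T}{L\eta^2}=\frac1R .$$

We now argue pathwise on the event that they are accurate.

By Theorem 1 and (S2), the entries of the list are within $\omega$ of distinct true regressors, and we index them accordingly. An unlisted region whose mass in a block is at least $1/R$ is listed at the end of that block. Hence

$$\sum_{b=1}^T\rho_b\big(\text{regions not listed during block }b\big)\le K+\frac{KT}R\lesssim\frac TR . \tag{10}$$

Fix a listed pair $l,k$. The two regions are disjoint and convex, so some unit vector $a\in\mathbb R^{m+1}$ has $a^T\bar x\ge0$ on the first and $a^T\bar x\le0$ on the second. By (1), the separator $\theta^*=Ra$ satisfies

$$\mathcal L^b_{lk}(\theta^*)\le\int e^{-R|a^T\bar x|}\,d\rho_b\le\frac{4B^2}R$$

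in every block.

Let $\theta^b$ be the separator used in block $b$, and let $\hat\nabla_b$ be its gradient estimate. The error of this estimate is $\lesssim R^{2r}\omega\lesssim R^{-2}$, and $\|\hat\nabla_b\|\lesssim1$. The standard inequality for projected gradient descent [19], with step $1/R$ and initial point zero, is

$$\sum_b\hat\nabla_b^T(\theta^b-\theta^*)\le\frac R2\|\theta^*\|^2+\frac1{2R}\sum_b\|\hat\nabla_b\|^2 .$$

The sums run over the blocks in which both regions are listed. The right side is $\lesssim R^3+T/R=2T/R$. Replacing the estimates by the true gradients changes the left side by $\lesssim T\cdot R\cdot R^{-2}$. By convexity,

$$\sum_b\mathcal L^b_{lk}(\theta^b)\lesssim\frac TR . \tag{11}$$

Let $e_b$ be the $\rho_b$-probability that Step 1 fails to select the true region. If $x$ lies in a listed region $l$ and $\theta_{lk}^T\bar x>0$ for all other listed $k$, then Step 1 selects $l$. Also, $\psi(z)\ge\ln2$ for $z\le0$. Adding (10) to the sum of (11) over all pairs, we obtain

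$$\frac1T\sum_{b=1}^Te_b\lesssim\frac1R . \tag{12}$$

Let $\hat f_b$ be the predictor used in block $b$, and put $J=4r+20$. Its squared error is at most $\omega^2\|\bar x\|^2$ where the selection is correct, and it is $\lesssim\|\bar x\|^2$ elsewhere. The moments of $\|\bar x\|$ of order $O(r)$ are $\lesssim1$. Hölder's inequality therefore gives

$$\int(\hat f_b-f)^2\,d\rho_b\lesssim\omega^2+e_b^{\,1-1/J}.$$

By (12) and concavity, the average of these quantities over the blocks is $\lesssim R^{-(J-1)/J}$. The event on which some estimate is inaccurate adds $\lesssim1/R$ to the expectation of this average.

Each $\hat f_b$ is fixed before its block, and $TL=R^{J-1}$. Hence

$$\mathrm{Reg}_n\le L\sum_{b=1}^TE\int(\hat f_b-f)^2\,d\rho_b\lesssim(TL)^{1-1/J}\lesssim n^{1-1/J}.$$

The algorithm maintains $\lesssim1$ running averages, regressors and separators. In each block it solves $\lesssim1/\eta\le L$ linear programs of size $\lesssim1$. This gives the stated memory and complexity, and the proof is complete. $\square$

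### B. Unknown Data Length and Unknown Noise

Restarting the algorithm with doubled values of $n$ removes the need to know the data length.

The noise law enters only through its first $3r+1$ moments, in Lemma 2. It suffices to know them to within $\eta/\Lambda^{O(r)}$, since the estimates then have bias at most $\eta/2$. If they are unknown, we run one copy of Algorithm 2 for each point of a grid with this spacing. There are $N=(\Lambda n)^{O(r^2)}$ copies.

We average their outputs with exponential weights [20] at rate $n^{-1/2}$. For nonnegative convex losses $\ell_{t,i}$, the additional regret is at most

$$\sqrt n\,\ln N+\frac1{2\sqrt n}\sum_t\max_i\ell_{t,i}^2 .$$

Every copy satisfies $|\hat d_t|\le(\kappa+1)\|\bar x_t\|$, so the expectation of this expression is $\lesssim\sqrt n\,\ln(2n)$. The regret bound of Theorem 2 is therefore unchanged, and the total running time remains polynomial in $\Lambda$ and $n$ for fixed $r$.

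### C. Role of the Two Perturbations

Some randomness in the regression vectors is necessary. Without it, every algorithm has linear regret already for two regions on a line [6].

Without the separation condition, there is a computational obstacle even for Gaussian regression vectors. A tree of depth $d$ can compute the product of the signs of any $d$ coordinates, and these $\binom md$ functions are orthogonal. For $d=\lfloor\log_2m\rfloor$, a statistical query algorithm therefore needs $m^{\Omega(\log m)}$ queries or accuracy $m^{-\Omega(\log m)}$ to learn them [21]. Our algorithms also learn only from averages of the data. The Corollary shows that an inverse polynomial perturbation of the slopes removes this obstacle while leaving every boundary in place.

## V. Concluding Remarks

We have shown that the regions and the regressors of a smoothed piecewise linear model can be learned sequentially in polynomial time. The number of regions may be any fixed power of the dimension, the boundaries are arbitrary, and the regression vectors may be adversarial up to a small dither. One family of linear programs finds the regressors. A second supplies the gradients with which logistic separators find the regions.

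The result has several limitations. The outputs must follow the model, and the dither must be observed in enough coordinates for the model to be separated. The polynomial and the regret exponent are large, and the predictor is piecewise linear but is not returned as a tree. It remains open whether the dither may be hidden from the algorithm, and whether the regret can be made logarithmic in $n$ at polynomial cost.
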